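\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\I}{\mathcal I}
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\Er}{\mathcal E}
\newcommand{\W}{\mathbf W}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}
\title{On the Best Accuracy of the Edgeworth Expansion for MIMO Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, McKay and Chen refined the Gaussian approximation of the IID Rayleigh MIMO mutual information by an Edgeworth expansion, and suggested that enough terms give any desired accuracy. We determine how far this refinement can go, in Kolmogorov distance, when every cumulant is known exactly. Let $n\le m$ be the antenna numbers and $d=m-n+1$. The series diverges for every array and every SNR. Suppose that $m/n$ is bounded, and that either the SNR is bounded or $m/n$ stays away from one. For large $n$, the error of order $L$ then lies between $(c(L+1)/n^2)^{(L+3)/2}$ and $(C(L+1)/n^2)^{(L+1)/2}$ for all $L$, so the best accuracy is $e^{-\Theta(n^2)}$. For arbitrary arrays, the best accuracy at the least favorable SNR is $e^{-\Theta(d^2\ln(1+n/d))}$, up to constant factors. If first the SNR and then $n/d$ tend to infinity, the best accuracy is $(n/d)^{-(1+o(1))d^2/2}$. In this limit no number of terms beats $n^{-1/2+o(1)}$ for equal arrays, whereas one extra antenna allows $n^{-2+o(1)}$. The main tool is a zero-free disc for the moment generating function which is valid for all antenna numbers and all SNRs.
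\end{abstract}

\section{Introduction}

The reliability of a multiple-input multiple-output (MIMO) link under slow fading is measured by its outage probability, which is the distribution function of the channel mutual information. Even for independent and identically distributed (IID) Rayleigh fading, exact expressions for this function are hard to use. Attention has therefore turned to large arrays. At a fixed signal-to-noise ratio (SNR) the distribution is asymptotically Gaussian \cite{MSS,Hachem}, and its far tails were described by a Coulomb fluid analysis in \cite{KMMC}.

Chen and McKay \cite{CM} expressed the moment generating function (MGF) through a Painlev\'e V equation, whose high-SNR scaling limit was later studied in \cite{CCBC}. Li, McKay and Chen \cite{LMC} used this equation to compute cumulants recursively, and inserted them into an Edgeworth expansion with $L$ correction terms. They suggested that enlarging $L$ gives any desired accuracy. They also observed that equal arrays depart from Gaussian behavior at high SNR much more than unequal arrays do. Since their recursion supplies as many cumulants as one wishes, it is natural to ask what accuracy can be bought with all of them, and how the answer depends on the shape of the array.

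The rigorous results known to us concern a fixed number of corrections. Large-dimension expansions of each fixed order were established in \cite{BG}. Berezin and Bufetov \cite{BB} obtained Gaussian approximation rates for a fixed linear statistic of the Laguerre ensemble, by controlling its characteristic function up to a fractional power of the dimension. For the log-determinant, which is the infinite-SNR limit, mod-Gaussian convergence and its consequences were derived in \cite{DHR,EK}. Edgeworth series are well known to be only asymptotic in general, and practical truncation rules are discussed in \cite{BM,SJH}. These works do not give the least attainable error. That question requires orders which grow with the array, and a lower bound which excludes a fortunate cancellation at any single order.

In this paper we give such bounds. Let $n\le m$ be the antenna numbers and $d=m-n+1$. We first bound the error from above for every order, array and SNR, in terms of one explicit parameter (Theorem~\ref{th:up}). We then prove a nearly matching lower bound at every order, for large arrays with bounded $m/n$, provided that the SNR is bounded or $m/n$ stays away from one (Theorem~\ref{th:low}). The best accuracy is then $e^{-\Theta(n^2)}$. If in addition the skewness is of order $1/n$, resolving both tails at $n^\epsilon$ standard deviations, $1/3<\epsilon<1$, takes $\Theta(n^{3\epsilon-1})$ terms (Corollary~\ref{co:tail}). Finally, for all arrays we find the order of the exponent at the least favorable SNR, and we find the exact exponent at infinite SNR when $d=o(n)$ (Theorem~\ref{th:high}). For equal arrays the best accuracy falls from $e^{-\Theta(n^2)}$ at fixed SNR to $n^{-1/2+o(1)}$ at infinite SNR.

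Our starting point is the ladder relations \cite{CI,CM} behind the Painlev\'e representation. We use them with a complex MGF argument and show that two associated Riccati flows are trapped in a sector. This yields a zero-free disc without any asymptotic analysis.

Section II fixes the model. Section III contains the estimates for the MGF, and Section IV the upper bound. Section V proves the lower bound at every order, and Section VI treats large SNR. The Appendix shows that the third and fourth cumulants cannot both be small.

\section{System Model}

Let $\mathbf H$ be $n\times m$, $n\le m$, with IID $\mathcal{CN}(0,1)$ entries, and let $\W=\mathbf H\mathbf H^\dagger$ have eigenvalues $x_1\le\dots\le x_n$. At SNR $P$ the mutual information is
\[
\I=\ln\det(\mathbf I_n+\W/t),\qquad t=m/P .
\]
Put $\alpha=m-n$, $d=\alpha+1$ and $\beta=m/n$. As in \cite{LMC}, the case of a larger receive array is covered by replacing $P$ with $\beta P$. Let $F$, $\mu$, $\sigma^2$ and $\kappa_\ell$ be the distribution function, mean, variance and cumulants of $\I$. Write $\M(\lambda)=Ee^{\lambda\I}$ and $\K=\ln\M$, and set
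\[
h(w)=\sum_{j\ge1}h_jw^j,\qquad h_j=\frac{\kappa_{j+2}}{(j+2)!},\qquad
\psi(\lambda)=\M(\lambda)e^{-\mu\lambda-\sigma^2\lambda^2/2}.
\]
Thus $\psi(\lambda)=e^{\lambda^2h(\lambda)}$ near zero. The Edgeworth approximation $F_L$ of \cite[Sec.~V]{LMC} is determined by $F_L(-\infty)=0$ and
\begin{equation}\label{edge}
\int e^{\lambda x}\,dF_L(x)=e^{\mu\lambda+\sigma^2\lambda^2/2}U_L(\lambda),\qquad
U_L=\sum_{s=0}^LT_s,\qquad T_s(\lambda)=\lambda^s[w^s]e^{\lambda^2h(w)},
\end{equation}
where $[w^s]$ extracts a Taylor coefficient. We always use the exact cumulants. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Then $\deg U_L\le3L$, and $F_L(\mu+\sigma z)-\Phi(z)$ is $\phi(z)$ times a polynomial of degree less than $3L$. We study
\[
\Er_L=\sup_x|F(x)-F_L(x)|,\qquad \Er^\star=\inf_{L\ge0}\Er_L .
\]

The letters $c,C$ denote positive constants which may change from line to line, and $\asymp$ denotes equality up to such factors. They are absolute unless stated otherwise. Define $D(z)=d+z+\sqrt{nz}$ and
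\begin{equation}\label{DN}
D=D(t),\qquad v=\ln\Big(1+\frac{mn}{D(m+t)}\Big),\qquad N=vD^2 .
\end{equation}
If $D\ge m/100$, then $D\asymp m+t$ and $N\asymp mn$. If $D<m/100$, then $n>0.99m$ and $v\asymp\ln(n/D)$. In both cases $N\ge c$.

\section{Uniform Characterization of the Moment Generating Function}

\begin{proposition}\label{pr:mgf}
The following hold for all $n\le m$ and $P>0$.
\begin{itemize}
\item[(a)] $\M$ has no zeros in the disc $|\lambda|\le cD$, and $|\K(\lambda)-\mu\lambda|\le CN$ there.
\item[(b)] $|\M(iu)|\le(1+u^2/D^2)^{-cN}$ for all real $u$.
\end{itemize}
\end{proposition}

Cauchy's estimate in (a), together with (b) as $u\to0$, gives
\begin{equation}\label{cum}
\sigma^2\asymp N/D^2,\qquad |\kappa_\ell|\le \ell!\,N(C/D)^\ell\quad(\ell\ge2).
\end{equation}
In particular, there is a radius $R\asymp D$ such that
\begin{equation}\label{hR}
|h(w)|\le\sigma^2/4\quad(|w|\le R),\qquad \sigma^2R^2\asymp N .
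\end{equation}
The rest of this section proves the proposition. In the first two subsections we assume $\alpha\ge1$.

\subsection{Ladder Relations}

Let $w(x)=x^\alpha(x+t)^\lambda e^{-x}$, $\av f=\int_0^\infty fw\,dx$ and $\Delta_j(\alpha)=\det[\av{x^{i+k}}]_{0\le i,k<j}$. Then $\M$ is a constant multiple of $t^{-n\lambda}\Delta_n(\alpha)$ \cite{CM}. Call $\lambda$ \emph{generic} if $\Delta_j(\alpha)\Delta_j(\alpha+1)\ne0$ for all $j\le n+1$. These determinants are entire in $\lambda$ and positive for real $\lambda$. Hence a disc contains finitely many non-generic points, none of them real.

For generic $\lambda$, let $p$ be the monic orthogonal polynomial of degree $n$ for $w$, and $q$ that of degree $n-1$ for $xw$. Put $\nu=\av{p^2}$, $\tilde\nu=\av{xq^2}$ and $r=\nu/\tilde\nu$. For $\operatorname{Re}z>0$ let $\hat p(z)=\av{p/(x+z)}$ and $\hat q(z)=\av{xq/(x+z)}$. In formulas in the variable $z$, the polynomials $p,q$ outside brackets are evaluated at $-z$. Orthogonality gives
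\begin{gather}
a(z):=\frac z\nu\av{\frac{p^2}{x+z}}=\frac{zp\hat p}{\nu},\qquad
b(z):=\frac z{\tilde\nu}\av{\frac{xq^2}{x+z}}=\frac{zq\hat q}{\tilde\nu},\nonumber\\
\rho(z):=\frac1{\tilde\nu}\av{\frac{xpq}{x+z}}=-\frac{zq\hat p}{\tilde\nu}=1+\frac{p\hat q}{\tilde\nu}.\label{abr}
\end{gather}
Consequently $z\rho(1-\rho)=rab$ and
\begin{equation}\label{null}
\rho p+raq=bp+z(1-\rho)q=z(1-\rho)\hat p+ra\hat q=b\hat p+\rho\hat q=0 .
\end{equation}
Let $a_0,b_0,\rho_0$ be the values of $a,b,\rho$ at $z=t$. The ladder relations take the form
\begin{equation}\label{lad}
p'=rq-\lambda\frac{\rho_0p+ra_0q}{x+t},\qquad
\frac{(xqw)'}{w}=-p+\lambda\frac{b_0p+\rho_0xq}{x+t}.
\end{equation}
To verify them, note from \eqref{null} that in each identity the two sides differ by a polynomial of degree less than $n$. For $\deg f<n$, integration by parts gives
\[
\av{xfp'}=r\av{xfq}+\lambda tf(-t)\hat p(t),\qquad \int_0^\infty f\,(xqw)'\,dx=0 .
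\]
By \eqref{null}, the right sides of \eqref{lad} give the same values. Since $\Delta_n(\alpha+1)\Delta_n(\alpha)\ne0$, both differences vanish.

Write $p=x^n-Sx^{n-1}+\cdots$. Expanding \eqref{lad} at infinity gives
\begin{equation}\label{rS}
r=n+\lambda\rho_0,\qquad S=r\big(m+\lambda(1-b_0-\rho_0)\big)+\lambda(t\rho_0-ra_0).
\end{equation}
Now put $\theta=\lambda/(t-z)$. We have
\begin{align}
\partial_zp&=\theta\rho_0p-r(1-\theta a_0)q,&
z\partial_zq&=-(1-\theta b_0)p-\big(d+z-\theta z(1-\rho_0)\big)q,\nonumber\\
\partial_z\hat q&=(1-\theta b_0)\hat p-\theta\rho_0\hat q,&
\partial_z(z\hat p)&=\big(d+z-\theta z(1-\rho_0)\big)\hat p+r(1-\theta a_0)\hat q .\label{sys}
\end{align}
The first row is \eqref{lad} at $x=-z$. For the second row, insert \eqref{lad} into
\[
\partial_z\hat q=-\int_0^\infty\frac{(xqw)'}{x+z}\,dx,\qquad \partial_z(z\hat p)=\int_0^\infty\frac{(xpw)'}{x+z}\,dx
\]
and use partial fractions. The terms containing $\hat p(t)$ and $\hat q(t)$ cancel by \eqref{null}.

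Let $X=-rq/p$, $Y=-\hat p/\hat q$ and $A(z)=d+z-\theta z(1-2\rho_0)$. From \eqref{abr} and \eqref{sys},
\begin{gather}
zX'=r(1-\theta b_0)-AX-z(1-\theta a_0)X^2,\nonumber\\
-zY'=r(1-\theta a_0)-(A-1)Y-z(1-\theta b_0)Y^2,\label{ric}\\
(a,b,\rho)=\frac{(zY,\ zX,\ zXY)}{r+zXY}.\label{back}
\end{gather}

\subsection{The Zero-Free Disc for Unequal Arrays}

\begin{lemma}\label{le:trap}
There is an absolute $\varepsilon\in(0,1/64)$ such that, for $\alpha\ge1$, generic $|\lambda|\le\varepsilon D$ and $|\arg z|\le1/20$,
\begin{equation}\label{sect}
|a(z)|,\ |b(z)|\le\frac{32|z|}{|D(z)|},\qquad |\rho(z)|\le\frac{32n|z|}{|D(z)|^2}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\Theta(\lambda)=\max\{|a_0|D/t,\ |b_0|D/t,\ |\rho_0|D^2/(nt)\}$. We prove \eqref{sect} assuming that $\lambda=0$ or $\Theta(\lambda)\le64$. This suffices, because \eqref{sect} implies $\Theta\le32$, and $\Theta$ is continuous on the connected set of generic points of the disc.

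Consider either ray $z=se^{\pm i/20}$. There $|t-z|\ge c\max(t,s)$, and $D(s)\ge D\min(1,s/t)$. Our assumption therefore gives
\[
|\theta a_0|+|\theta b_0|+|r/n-1|\le C\varepsilon,\qquad |A-d-z|\le C\varepsilon D(s).
\]
Define the moving sector
\[
\Sigma_s=\{\zeta:\ |\arg\zeta|<\pi/4,\ \ 0<|\zeta|<4n/D(s)\}.
\]
For small $\varepsilon$, as long as $X$ or $Y$ lies in the closure of $\Sigma_s$, its equation in \eqref{ric} reads
\[
s\frac{dX}{ds}=n-(d+z)X-zX^2+e_1,\qquad -s\frac{dY}{ds}=n-(\alpha+z)Y-zY^2+e_2,\qquad |e_i|\le\frac n{10}.
\]
We follow $X$ outward from $s=0$ and $Y$ inward from $s=\infty$. Both start inside $\Sigma_s$. Indeed, $p(0)\ne0$ by genericity, \eqref{lad} gives $X(0)=r(1-\lambda b_0/t)/d$, and \eqref{abr} gives $Y\sim r/z$ at infinity.

Neither can reach the boundary. On the edge $\arg X=\pi/4$,
\[
s\frac{d}{ds}\arg X\le-\frac{0.6\,n}{|X|}+\frac s{20}\le-0.1D(s),
\]
and the other edge is symmetric. On the arc, we use $sD'(s)\le D(s)$, $\alpha\ge d/2$ and $d+s+ns/D(s)\ge\frac34D(s)$ to get
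\[
s\frac d{ds}\ln\big(|X|D(s)\big)\le\frac{1.1}{4}D(s)-\alpha-\frac s2-\frac{2ns}{D(s)}\le-0.1D(s).
\]
At the vertex the velocity has positive real part, so the vertex cannot be reached from inside. The same inequalities hold for $Y$ with $-s\,d/ds$ in place of $s\,d/ds$.

Thus $|\arg(zXY)|\le\pi/2+1/20$, and $|r+zXY|\ge n/2$ on both rays. Since $|D(z)|\le D(s)$, \eqref{back} gives \eqref{sect} on the rays. By \eqref{abr} and $\alpha\ge1$, the functions $aD(z)/z$, $bD(z)/z$ and $\rho D(z)^2/z$ are analytic and bounded between the rays. The Phragm\'en--Lindel\"of principle completes the proof.
\end{IEEEproof}

Let $E_\lambda$ denote the normalized integral against $\prod_{i<j}(x_i-x_j)^2\prod_jw(x_j)$. We use Heine's formulas
\begin{equation}\label{heine}
E_\lambda\prod_{j=1}^n(x_j+z)=(-1)^np(-z),\qquad
E_\lambda\prod_{j=1}^n\frac1{x_j+z}=\frac{(-1)^{n-1}}{\av{\tilde p^2}}\av{\frac{\tilde p}{x+z}},
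\end{equation}
where $\tilde p$ is the monic orthogonal polynomial of degree $n-1$ for $w$. The first gives $S=E_\lambda\sum_j x_j$. Substituting $x_j=ty_j$ in the integral for $\M$ then shows that $t\partial_t\M=(mn-S)\M$.

By \eqref{rS} and Lemma~\ref{le:trap}, $|t\partial_t\M|\le C(n,m,t)|\M|$ for generic $|\lambda|\le\varepsilon D(t)$, with a constant locally bounded in $t$. By continuity this holds on the whole disc. Since $D(t)$ increases, Gronwall's inequality shows that a zero in the disc would remain a zero for all larger $t$. This is impossible, because $\M(\lambda)\to1$ as $t\to\infty$.

It remains to bound $f(\lambda)=\K(\lambda)-\mu\lambda$. Since $\operatorname{Re}f(\lambda)\le f(\operatorname{Re}\lambda)$, the Borel--Carath\'eodory inequality reduces the task to proving $f\le CN$ on $[-\varepsilon D,\varepsilon D]$. For $t\ge m$ this follows from $0\le\I\le\tr\W/t$ and $\tr\W\sim\mathrm{Gamma}(mn)$. For $t<m$, orthogonality gives $\tilde p/\av{\tilde p^2}=(xq-p)/\tilde\nu$, so \eqref{heine} yields
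\begin{equation}\label{second}
\frac{\M(\lambda+1)\M(\lambda-1)}{\M(\lambda)^2}=1-\rho_0+\frac{ra_0}t .
\end{equation}
By Lemma~\ref{le:trap}, the second difference of $f$ is therefore at most $\ln(1+Cn/D)\le Cv$ on the interval. Summation gives $f(j)+f(-j)\le Cvj^2\le CN$ for $j=\lfloor\varepsilon D\rfloor+1$. As $f$ is convex and nonnegative on the real line, part (a) follows for $\alpha\ge1$.

\subsection{Equal Arrays}

Write $\M_{n,m}$ for the MGF of an $n\times m$ array, with $t$ fixed. Take $\alpha=1$ above. The identity $\int(p^2w)'dx=0$ says that $p(0)\av{p/x}=\nu(1-\lambda a_0/t)$. Evaluating the left side by \eqref{heine} at $z=0$, for sizes $n$ and $n+1$, gives
\begin{equation}\label{square}
\M_{n+1,n+1}\,\M_{n,n+2}=(1-\lambda a_0/t)\,\M_{n,n+1}\,\M_{n+1,n+2}.
\end{equation}
By Lemma~\ref{le:trap}, $a_0$ extends analytically to the disc and $|\lambda a_0/t|\le1/2$. The four arrays have comparable $D$ and comparable $N$. Taking logarithms proves (a) for equal arrays of size at least two.

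For $n=m=1$, the variable $\xi=\ln\frac{x_1+t}{1+t}$ satisfies $|\xi|\le(x_1+|\ln x_1|)/(1+t)$. Hence $|Ee^{\lambda\xi}-1|\le1/2$ for $|\lambda|\le c(1+t)$, which gives (a).

\subsection{Decay of the Characteristic Function}

We combine a complex change of variables, in the spirit of \cite{Joh}, with a small-eigenvalue estimate of the type in \cite{Sza}. Let $u>0$. The Bartlett decomposition \cite{Good} gives $\W=\mathbf T\mathbf T^\dagger$, where $\mathbf T$ is square with independent columns. After reordering, column $j$ has a $\mathrm{Gamma}(g_j)$ squared norm, $g_j=d+2j-2$, which is independent of its direction.

Fix $k\le(n+1)/2$ and $0\le s\le g_k$, and put
\[
s_j=s/g_{\max(j,k)},\qquad V=\sum_{j=k}^n1/g_j\ \ge\ k/(2g_k).
\]
Rotate the contour of the $j$th squared norm onto the ray $(1+is_j)\mathbb R_+$. This is allowed because $e^{iu\I}$ is bounded and analytic when all squared norms have positive real part. We obtain
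\[
|\M(iu)|\le\prod_j(1+s_j^2)^{g_j/2}\,Ee^{-u\tr\arctan\mathbf Z},\qquad
\mathbf Z=(t+\W)^{-1/2}\,\mathbf T\operatorname{diag}(s_j)\mathbf T^\dagger(t+\W)^{-1/2}.
\]
Here $0\le\mathbf Z\le\mathbf I$. Since the $s_j$ decrease and the $x_j$ increase, the trace rearrangement inequality gives $\tr\mathbf Z\ge\sum_js_jx_j/(x_j+t)$. Therefore
\begin{equation}\label{rot}
|\M(iu)|\le e^{2s^2V}E\exp\Big(-\frac{usV}2\,\frac{x_k}{x_k+t}\Big).
\end{equation}

Let $Z_n(\alpha)=n!\prod_{i<n}i!(i+\alpha)!$ be the normalizing constant of the eigenvalue density, and let $k'=k+\alpha$. On the event $x_k\le y$, use $(x_l-x_i)^2\le x_l^2$ for $i\le k<l$, and $e^{-x_i}\le e^{k'(1-x_i/y)}$ for $i\le k$. This gives
\begin{align*}
\Pr(x_k\le y)&\le\binom nk\frac{Z_{n-k}(\alpha+2k)Z_k(\alpha)}{Z_n(\alpha)}\Big(\frac{ey}{k'}\Big)^{kk'}
=\Big(\frac{ey}{k'}\Big)^{kk'}\prod_{i=0}^{k-1}\frac{\binom{m+i}{k'}}{\binom{k'+i}{k'}}
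\le\Big(\frac y{y_0}\Big)^{kk'},
\end{align*}
where $y_0=k'^2/(e^2m)$. The last step bounds each ratio by $\binom m{k'}\le(em/k')^{k'}$.

Take $k=\lceil n/2\rceil$ if $D\ge m/100$, and $k=\lceil\sqrt{nD}\,\rceil$ otherwise. Put $\omega=y_0/(y_0+t)$. In the first case $V\asymp n/m$ and $\omega\asymp m/D$. In the second $V\asymp\ln(n/D)$ and $\omega\asymp1$. In both cases
\[
kk'\ge c_1N,\qquad \omega^2V\asymp v,\qquad \omega D\le Cg_k,
\]
with $c_1$ absolute. Hence $x_k/(x_k+t)$ stochastically dominates $\omega\xi$, where $\xi\sim\mathrm{Beta}(c_1N,1)$. The product of $\xi$ and an independent $\mathrm{Gamma}(c_1N+1)$ variable is $\mathrm{Gamma}(c_1N)$. Jensen's inequality thus gives $Ee^{-x\xi}\le(1+x/(c_1N+1))^{-c_1N}$ for $x\ge0$.

Finally, put $\bar u=u/D$ and $s=\delta\omega D\min(\bar u,1)$ in \eqref{rot}. For small $\delta$,
\[
N^{-1}\ln|\M(iu)|\le C\delta^2\min(\bar u,1)^2-c\delta\ln\big(1+\bar u\min(\bar u,1)\big).
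\]
For a sufficiently small absolute $\delta$, the right side is at most $-c\ln(1+\bar u^2)$. This proves (b).

\section{Accuracy Attained by the Edgeworth Expansion}

\begin{theorem}\label{th:up}
For all $n\le m$, $P>0$ and $L\ge0$, with $N$ as in \eqref{DN},
\[
\Er_L\le\Big(\frac{C(L+1)}N\Big)^{(L+1)/2},\qquad\text{and hence}\qquad \Er^\star\le Ce^{-cN}.
\]
\end{theorem}

\begin{IEEEproof}
Suppose that $|h|\le\eta<\sigma^2/2$ on $|w|\le R$, and let $0<u_0<R$. Cauchy's estimate gives $|T_s(iu)|\le(u/R)^se^{\eta u^2}$ for $u>0$. So the quantity
\[
(1-u_0/R)^{-1}(u/u_0)^{L+1}e^{\eta u^2}
\]
bounds $|\psi(iu)-U_L(iu)|$ for $u\le u_0$, and bounds $|U_L(iu)|$ for $u\ge u_0$. Fourier inversion, with $\Gamma(x)\le2\pi(x/e)^x$ for $x\ge1/2$, now gives
\begin{equation}\label{four}
\Er_L\le\frac1{1-u_0/R}\Big(\frac{L+1}{e(\sigma^2-2\eta)u_0^2}\Big)^{(L+1)/2}+\int_{u_0}^\infty|\M(iu)|\frac{du}u .
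\end{equation}
Use \eqref{hR} and $u_0=R/2$. By Proposition~\ref{pr:mgf}(b), the integral is at most $Ce^{-cN}$. It is absorbed by enlarging the constant in the first term, because $(Cx/N)^{x/2}\ge e^{-N/(2eC)}$ for all $x>0$. For the second claim take $L+1=\lfloor N/(eC)\rfloor$ if this is positive, and use $\Er_0\le1$ otherwise.
\end{IEEEproof}

For lower bounds we must pass in the opposite direction, from transforms to $\Er_L$.

\begin{lemma}\label{le:conv}
(i) If $|\psi(iu)-U_L(iu)|\,e^{-\sigma^2u^2/2}\ge\delta\sigma|u|$ for some real $u\ne0$ and $\delta>0$, then
\[
\Er_L\ge\frac{c\delta}{L+1+\ln(1+1/\delta)}.
\]
(ii) For $L\ge1$ and complex $\lambda$, \ $|U_L(\lambda)|\le(1+\Er_L)\big(C+C\sigma|\lambda|/\sqrt L\big)^{3L}$.
\end{lemma}

\begin{IEEEproof}
A polynomial of degree $k$ bounded by $1$ on $[-1,1]$ is bounded by $(1+2|x|)^k$ on $\mathbb C$. Apply this on $[-\sqrt L,\sqrt L]$ to the polynomial factor of $F_L(\mu+\sigma z)-\Phi(z)$. This difference is at most $1+\Er_L$ in modulus everywhere, so it is at most $(1+\Er_L)e^{-z^2/4}$ for $|z|\ge C\sqrt L$. Also, \eqref{hR} and Chernoff's bound give $\Pr(|\I-\mu|\ge\sigma z)\le Ce^{-cz}$. Under the hypothesis of (i), therefore,
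\[
\delta\le\int|F-F_L|(\mu+\sigma z)\,dz\le2Z\Er_L+C(1+\Er_L)e^{-cZ}\qquad\big(Z\ge C\sqrt{L+1}\big).
\]
Taking $Z=C(L+1+\ln(1+1/\delta))$ proves (i).

The same estimates bound the $L^1$ norm of $F_L(\mu+\sigma z)-\Phi(z)$ by $C\sqrt L(1+\Er_L)$. Hence $|U_L(iu)|\le C^L(1+\Er_L)$ for $\sigma|u|\le\sqrt L$. The polynomial bound then gives (ii).
\end{IEEEproof}

\begin{remark}\label{re:div}
The series diverges for every $n$, $m$ and $P$. Since $\I$ is not Gaussian, there is a least $j$ with $h_j\ne0$. For $L=jk$, the leading term of $U_L$ is $h_j^k\lambda^{L+2k}/k!$. Lemma~\ref{le:conv}(ii) and Cauchy's estimate on $|\lambda|=\sqrt L/\sigma$ give
\begin{equation}\label{div}
1+\Er_L\ge\big(cL\,|h_j/\sigma^{j+2}|^{2/j}\big)^{L/2}\to\infty\qquad(k\to\infty).
\end{equation}
\end{remark}

\section{A Lower Bound at Every Order}

Fix $B\ge2$. In this section and in the Appendix, constants may depend on $B$, and we assume
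\begin{equation}\label{reg}
\beta\le B,\qquad\text{and either }P\le B\text{ or }\beta\ge1+1/B .
\end{equation}
Then $D\asymp m+t$ and $N\asymp n^2$. Any fixed pair $(\beta,P)$ satisfies \eqref{reg} for some $B$. For a fixed $\beta>1$, one value of $B$ covers all SNRs.

\begin{theorem}\label{th:low}
Assume \eqref{reg} and $n\ge n_0(B)$. Then for every $L\ge0$,
\[
\Big(\frac{c(L+1)}{n^2}\Big)^{(L+3)/2}\le\Er_L\le\Big(\frac{C(L+1)}{n^2}\Big)^{(L+1)/2}.
\]
In particular, $e^{-Cn^2}\le\Er^\star\le e^{-cn^2}$.
\end{theorem}

\subsection{Excluding Cancellation}

For $\beta>1$ the skewness changes sign as the SNR increases \cite{LMC}, so the third cumulant alone cannot give a uniform bound. The following substitute is proved in the Appendix.

\begin{lemma}\label{le:nd}
Under \eqref{reg}, $|\kappa_3|D^3+|\kappa_4|D^4\ge cn^2$ for $n\ge n_0(B)$.
\end{lemma}

We also need to know that two consecutive Taylor coefficients cannot both be small.

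\begin{lemma}\label{le:coef}
Let $J\ge1$ be an integer and $j\in\{1,2\}$. Suppose that $G(w)=\sum_k c_kw^k$ satisfies $c_0=1$ and
\[
\frac{wG'}G=\gamma w^j+\sum_{i\ge1}e_iw^i,\qquad|\gamma|=J,\qquad\sum_i2^i|e_i|\le J/2 .
\]
Then $M:=\max(|c_{J-1}|,|c_J|)\ge2^{-J}$, and $|c_k|\le2^{k-J}M$ for $k>J$.
\end{lemma}

\begin{IEEEproof}
We have $kc_k=\gamma c_{k-j}+\sum_ie_ic_{k-i}$, where $c_k=0$ for $k<0$. Let $M_k=\max_{0\le i<j}|c_{k-i}|$. We show inductively that $M_k\ge M_{k-1}/2$ for $1\le k\le J$. This is clear unless $M_{k-1}=|c_{k-j}|$. In that case the bounds $|c_{k-i}|\le2^{i-1}M_{k-1}$ give $k|c_k|\ge\frac34JM_{k-1}$, as required. Hence $M\ge M_J\ge2^{-J}$, and $|c_l|\le2^{|l-J|}M_J$ for $l\le J$.

Suppose that the last inequality holds for all $l<k$, where $k>J$. Then $|c_{k-j}|\le2^{k-J-1}M_J$ and $|c_{k-i}|\le2^{k-J-1}2^{i-1}M_J$. The recursion gives $|c_k|\le\frac54\,2^{k-J-1}M_J$, which continues the induction.
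\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:low}}

The upper bounds follow from Theorem~\ref{th:up}. For the lower bound, put $H_i=|h_i|R^i/\sigma^2$, with $R$ as in \eqref{hR}. Then $H_i\le1$, and $\eta:=H_1+H_2\ge c$ by Lemma~\ref{le:nd}. Let $\delta$ be a small absolute constant. If $H_1\le\delta^2\eta^2$, take $j=2$ and multiply $R$ by $\delta\eta$. Otherwise take $j=1$ and multiply $R$ by $\delta H_1$. In both cases the new radius satisfies $R\asymp D$ and
\[
\sum_{i\ne j}i|h_i|(2R)^i\le\tfrac14\,j|h_j|R^j,\qquad \Lambda^2:=j|h_j|R^{j+2}\asymp n^2 .
\]
Let $\lambda=Rz$ with $|z|=\sqrt J/\Lambda$. Then $\sigma^2|\lambda|^2\asymp J$. The function $G(w)=e^{\lambda^2h(Rw)}$ depends on $z$ only through $z^2$, and it satisfies Lemma~\ref{le:coef} with $\sum2^i|e_i|\le J/4$.

\subsubsection{Small orders}
Suppose that $J=L+2\le\Lambda^2/36$, and take $z=\pm i\sqrt J/\Lambda$. Then $\psi(\lambda)-U_L(\lambda)=\sum_{k\ge J-1}c_kz^k$. For one of the two signs, the first two terms have a sum of modulus at least $M|z|^J$. The remaining terms contribute at most half of this, since $|z|\le1/6$. Lemma~\ref{le:conv}(i) applies with $\delta=(cJ/n^2)^{J/2}$. Its denominator is at most $CJ\ln n$, and the claimed bound follows.

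\subsubsection{Large orders}
Suppose that $J=L\ge C_0n^2$, with $C_0$ so large that $|z|\ge10$. Then $G(w)/(1-w^2/z^2)$ also satisfies Lemma~\ref{le:coef}. In terms of its coefficients $\tilde c_k$,
\[
U_L(\lambda)=z^L[w^L]\frac{G(w)}{1-w/z}=z^L\big(\tilde c_L+\tilde c_{L-1}/z\big).
\]
For one of the two signs of $z$, this has modulus at least $2^{-L}|z|^{L-1}$. Lemma~\ref{le:conv}(ii) gives $1+\Er_L\ge(cL/n^2)^{(L-1)/2}$. For large $C_0$ the right side exceeds $2$, and the claimed bound follows.

\subsubsection{Intermediate orders}
The remaining orders satisfy $L\asymp n^2$, so it suffices to prove $\Er_L\ge e^{-Cn^2}$. The function $(1-F_L(\mu+\sigma z))/\phi(z)$ equals $\int_0^\infty e^{-zs-s^2/2}ds$ plus a polynomial of degree less than $k=3L$. Its $k$th difference at $Z\ge0$, with step $k^{-1/2}$, therefore has modulus
\[
\int_0^\infty e^{-Zs-s^2/2}\big(1-e^{-s/\sqrt k}\big)^kds\ge e^{-C(Z^2+L)},
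\]
as is seen from the range $\sqrt k\le s\le\sqrt k+1$. It follows that
\begin{equation}\label{mills}
\sup_{z\ge Z}|1-F_L(\mu+\sigma z)|\ge e^{-C(Z^2+L)}.
\end{equation}
By reflection, the same bound holds for $\sup_{z\ge Z}|F_L(\mu-\sigma z)|$.

If $P\le B$, use the left tail with $Z=\mu/\sigma\le mn/(t\sigma)\le Cn$. There $F$ vanishes, and the claim follows.

If $P>B$, then $t<m$ and $\sigma\asymp1$. We have
\[
\mu\ge E\ln\det(\W/t)\ge n\ln\frac mt-Cn,\qquad \I\le n\ln\frac mt+n\ln\Big(1+\frac{\tr\W}{mn}\Big),
\]
by the Bartlett decomposition and by concavity, respectively. Since $\Pr(\tr\W\ge y\,mn)\le(2e^{-y/2})^{mn}$, we get $\Pr(\I\ge\mu+\sigma Kn)\le\exp(-n^2e^{cK})$ for large constants $K$. For a suitable $K$ this is less than half of the right side of \eqref{mills} with $Z=Kn$. This completes the proof.\hfill$\blacksquare$

\subsection{The Order Needed in the Tails}

\begin{corollary}\label{co:tail}
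Assume \eqref{reg} and $|\kappa_3|/\sigma^3\ge1/(Bn)$. Let $Cn^{1/3}\le z\le cn$. The least $L$ for which $F_L$ gives both $\Pr(\I\le\mu-\sigma z)$ and $\Pr(\I\ge\mu+\sigma z)$ within a factor of two satisfies $L\asymp z^3/n$.
\end{corollary}

\begin{IEEEproof}
Put $Q=1-\Phi(z)$ and $\zeta=z^3/n$. We use the Cram\'er theorem in \cite[Thm.~2.1]{DJS}. It states that a standardized variable whose cumulants satisfy $|\gamma_j|\le(j-2)!/\Delta^{j-2}$, $j\ge3$, has right tail $Qe^{\mathcal L(z)}(1+O((z+1)/\Delta))$ for $0\le z\le c\Delta$. Here $\mathcal L(z)=\gamma_3z^3/6+O(z^4/\Delta^2)$ is the Cram\'er series. By \eqref{cum}, this applies to $\pm(\I-\mu)/\sigma$ with $\Delta\asymp n$. So both tails exceed $Qe^{-C\zeta}$, and one of them exceeds $Qe^{c\zeta}$.

The contribution of $T_s$ to either tail is
\[
Q_s=\frac1{2\pi i}\int_{\operatorname{Re}x=z}e^{x^2/2-zx}\,T_s(\pm x/\sigma)\frac{dx}x .
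\]
For $0<\eta\le e$, Cauchy's estimate on $|w|=\eta z/\sigma$ gives $|T_s(x/\sigma)|\le(|x|/(\eta z))^se^{C\eta z|x|^2/n}$. Since $|1+iy/z|^s\le e^{y^2/8}$ for $s\le z^2/4$, we obtain
\[
|Q_s|\le CQ\,\eta^{-s}e^{C\eta\zeta}\qquad(s\le z^2/4).
\]
If $\eta$ is a small constant and $L\le\eta\zeta$, then $\sum_{s\le L}|Q_s|$ is less than half of the heavier tail. This proves the lower bound.

For the upper bound, take $\eta=e$ and $L'=\lfloor z^2/4\rfloor$. Theorem~\ref{th:up} gives $\Er_{L'}\le e^{-z^2}$. For $L\le L'$, the error in either tail is therefore at most $CQe^{C\zeta-L}+e^{-z^2}$. This is less than half of either tail when $L$ is a large constant multiple of $\zeta$.
\end{IEEEproof}

\begin{remark}
At deviations $n^\epsilon$ with $\epsilon<1$, only finitely many cumulants affect the exponent of the tail, as noted in \cite{LMC}. Corollary~\ref{co:tail} shows that the Edgeworth series must nevertheless be taken to order $n^{3\epsilon-1}$ when $\epsilon>1/3$. No fixed order extends the Gaussian range $n^{1/3}$ in both tails.
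\end{remark}

\section{Large SNR Analysis of the Best Accuracy}

\begin{theorem}\label{th:high}
For all $n\le m$, the limit $\Er^\star_\infty=\lim_{P\to\infty}\Er^\star$ exists, and
\begin{equation}\label{worst}
e^{-Cd^2\ln(1+n/d)}\le\Er^\star_\infty\le\sup_{P>0}\Er^\star\le Ce^{-cd^2\ln(1+n/d)}
\end{equation}
with absolute constants. Moreover, as $n/d\to\infty$,
\begin{equation}\label{exact}
\Er^\star_\infty=(n/d)^{-(1+o(1))\,d^2/2}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
If $t\le m$, then $N\ge D^2\ln(1+n/(2D))\ge\frac12d^2\ln(1+n/d)$. If $t>m$, then $N\asymp mn\ge d^2\ln(1+n/d)$. The upper bound in \eqref{worst} thus follows from Theorem~\ref{th:up}.

\emph{The limit.} As $P\to\infty$, $\I+n\ln t$ converges to $\ln\det\W$ almost surely and with all moments. The limit has a density, so each $\Er_L$ converges. Its third cumulant is nonzero, as shown below. By \eqref{div} with $j=1$, there is an $L_0$ such that $\Er_L\ge1\ge\Er_0$ for all $L\ge L_0$ and all large $P$. Hence $\Er^\star$ converges to the best accuracy for $\ln\det\W$.

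Reflection does not change $\Er_L$, so from now on all notation refers to $-\ln\det\W$. The tail bound used in Lemma~\ref{le:conv} passes to the limit, so that lemma still applies. Since $\det\W$ is a product of independent Gamma variables with shapes $d,\dots,m$, the product formula for $\Gamma$ gives
\[
\K(\lambda)-\mu\lambda=\sum_{k\ge0}\min(k+1,n)\Big[-\ln\Big(1-\frac\lambda{d+k}\Big)-\frac\lambda{d+k}\Big].
\]
In particular, $h_j\ge d^{-j-2}/(j+2)>0$. Also $\sigma^2=\sum_{j=d}^m(\ln\Gamma)''(j)$, so
\[
\sigma^2\ge1/d,\qquad \sigma^2\asymp\ln(1+n/d),\qquad \sigma^2=\ln(1+n/d)+O(1).
\]
Let $\eta=\min(1,\sigma^2)$, $0<\varepsilon\le1/10$ and $\Omega=\{|w|<2d,\ \operatorname{Re}w<d/2\}$. On $\Omega$ and on the disc $|w|\le(1-\varepsilon)d$,
\begin{equation}\label{hb}
|h(w)|\le C_\varepsilon\sum_{k\ge0}\frac{\min(k+1,n)\,d}{(d+k)^3}\le C_\varepsilon\eta .
\end{equation}

\emph{Upper bound in \eqref{exact}.} Here $\sigma\to\infty$. Apply \eqref{four} with $R=(1-\varepsilon)d$, $u_0=(1-\varepsilon)R$ and $L+1=\lfloor(\sigma^2-2C_\varepsilon)u_0^2\rfloor$. For $u\ge u_0$, the product formula gives $|\M(iu)|\le\sqrt2\,|\M(iu_0)|\,d/u$. By \eqref{hb}, both terms in \eqref{four} are then at most a constant, depending on $\varepsilon$, times $e^{-(\sigma^2/2-C_\varepsilon)u_0^2}$. As $\varepsilon$ is arbitrary, the upper bound follows.

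\emph{Lower bounds.} By positivity of the $h_j$, we have $U_L(\lambda)\ge(\lambda/d)^{L+2}/(L+2)$ for $\lambda>0$ and $L\ge1$. Take $\lambda=\sqrt L/\sigma$ in Lemma~\ref{le:conv}(ii). This shows that $\Er_L\ge1$ when $L\ge C_0\sigma^2d^2$, with $C_0$ absolute.

For smaller $L$, consider the analytic function
\[
\Xi(\lambda)=(d/\lambda)^{L+1}\big(\psi(\lambda)-U_L(\lambda)\big),\qquad\lambda\in\Omega .
\]
By \eqref{hb}, on $\Omega$ we have
\[
|\psi(\lambda)|\le e^{C_\varepsilon\eta d^2},\qquad |T_s(\lambda)|\le\Big(\frac{|\lambda|}{(1-\varepsilon)d}\Big)^se^{C_\varepsilon\eta d^2}.
\]
For $|\lambda|\le(1-2\varepsilon)d$, sum the terms with $s>L$. For larger $|\lambda|$, bound $\psi$ and $U_L$ separately. Since $\eta d^2\ge1$, both cases give
\[
|\Xi|\le(L+2)(1-2\varepsilon)^{-L-1}e^{C_\varepsilon\eta d^2},\qquad\text{so that}\qquad \ln|\Xi|\le4\varepsilon L+C_\varepsilon\eta d^2 .
\]
On the other hand, positivity gives
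\[
\Xi(d/4)\ge4^{L+1}h_{L+1}(d/4)^{L+3}\ge\frac1{16(L+3)}\ge e^{-\varepsilon L-C_\varepsilon}.
\]

Fix $0<\delta\le1/2$. Let $\omega>0$ be the harmonic measure at $d/4$ of the segment $[id,i(1+\delta)d]$, in the domain $\Omega$ slit along it. By scaling, $\omega$ depends only on $\delta$. Take $\varepsilon=\delta\omega/5$. The two-constants theorem provides $u\in[d,(1+\delta)d]$ with
\[
|\psi(iu)-U_L(iu)|\ge|\Xi(iu)|\ge e^{-\delta L-C_\delta\eta d^2}.
\]
For all $L\le C_0\sigma^2d^2$, Lemma~\ref{le:conv}(i) now gives
\[
-\ln\Er_L\le\Big(\frac{(1+\delta)^2}2+C_0\delta\Big)\sigma^2d^2+C_\delta\eta d^2+C\ln(\sigma d).
\]
The choice $\delta=1/2$ proves the lower bound in \eqref{worst}. Letting $\sigma\to\infty$ and then $\delta\to0$ proves the lower bound in \eqref{exact}.
\end{IEEEproof}

\begin{remark}
For $m-n=0,1,2$, the best accuracy at infinite SNR is $n^{-1/2+o(1)}$, $n^{-2+o(1)}$ and $n^{-9/2+o(1)}$, respectively. By \eqref{worst}, the best accuracy decays faster than every power of $n$, uniformly in the SNR, if and only if $m-n\to\infty$. This quantifies the advantage of unequal arrays observed in \cite{LMC}.
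\end{remark}

\section{Conclusion}

The Edgeworth refinement of the MIMO mutual information distribution has an error floor which exact knowledge of all cumulants does not remove. For large arrays with a fixed antenna ratio and SNR, the floor is $e^{-\Theta(n^2)}$. At the least favorable SNR it is governed by the number of excess antennas, and it is only polynomially small when that number is bounded. Our upper bound holds for all parameters. We have not proved a matching lower bound at each finite SNR outside \eqref{reg}, in particular for nearly equal arrays whose SNR grows with $n$. The constant in the exponent $\Theta(n^2)$ also remains open.

\section*{Appendix: Proof of Lemma~\ref{le:nd}}

Suppose that the lemma fails. Then along some sequence with $n\to\infty$, both $\kappa_3D^3$ and $\kappa_4D^4$ are $o(n^2)$. We may assume that $m/n\to\beta$ and $t/n\to\tau\in[0,\infty]$. By \eqref{reg}, $(\beta,\tau)\ne(1,0)$.

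First let $\tau=\infty$, so that $D\sim t$. We have $0\le\tr\W-t\I\le\tr\W^2/(2t)$. For $0<z<1$, tilting by $e^{z\tr\W}$ and applying Jensen's inequality gives
\[
-\frac{z(m+n)}{2t(1-z)^2}\le\frac{\K(tz)}{mn}+\ln(1-z)\le0 .
\]
By Proposition~\ref{pr:mgf}(a) and $\mu\le mn/t$, the functions $\K(tz)/(mn)$ are uniformly bounded and analytic near zero. Vitali's theorem gives $\kappa_3t^3/(mn)\to2$, a contradiction.

Now let $\tau<\infty$, so that $D\asymp n$. Put $\lambda=n\ell$. Along a subsequence, $(\K(\lambda)-\mu\lambda)/n^2$ converges near $\ell=0$ to an analytic function $f(\ell)$ with $f'''(0)=f''''(0)=0$. We will compute $f''$ for $\alpha\ge1$ and find that it depends only on $(\beta,\tau)$. By \eqref{square}, the same formula then holds for equal arrays.

By Lemma~\ref{le:trap}, the functions $a,b,\rho$ are analytic and $O(t/n)$ on a fixed neighborhood of $(\ell,z/t)=(0,1)$. At $\lambda=0$ the Laguerre recurrence gives $\av{xp^2}/\nu=m+n+1$, so Jensen's inequality gives $a_0\ge t/(t+m+n+1)$. Hence $|a|\asymp t/n$ on a smaller fixed neighborhood. From \eqref{abr} and \eqref{sys},
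\[
z\rho'=r\big[(1-\theta b_0)a-(1-\theta a_0)b\big],\qquad za'=Aa+z(1-\theta a_0)(2\rho-1).
\]
For small real $\ell\ne0$, evaluate these at $z_*=t-\lambda a_0$, where $\theta a_0=1$. The left sides are $O(t/n)$ by Cauchy's estimate. Therefore
\[
b_0/a_0=1+O(1/n),\qquad A(z_*)=O(1).
\]
Pass to a further subsequence along which $na_0/t\to g(\ell)$ and $\rho_0\to\varrho(\ell)$. These limits are analytic, and $g(0)>0$. The last display, the identity $t\rho_0(1-\rho_0)=ra_0b_0$, and \eqref{second} give
\begin{gather}
(\beta-1)g=(1-\ell g)(1-2\varrho-\tau g),\qquad \varrho(1-\varrho)=\tau(1+\ell\varrho)g^2,\nonumber\\
e^{f''}=1-\varrho+(1+\ell\varrho)g .\label{lim}
\end{gather}

If $\tau=0$, then $\varrho=0$ and $e^{f''}=1+1/(\beta-1+\ell)$. So $f'''(0)\ne0$, a contradiction.

If $\tau>0$, define $x=\varrho/(\tau g)$, $y=(1-\varrho)/(\tau g)-1$ and $\zeta=1-\ell g$. Put $s=x+y$, so that $1+s=1/(\tau g)>0$. Then \eqref{lim} becomes
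\[
x(\zeta+y)=\frac1\tau,\qquad y(\zeta+x)=\frac\beta\tau,\qquad e^{f''}=1+\frac{xy}{1+s}.
\]
For $\zeta$ near $1$, the first two equations have exactly one solution with $\zeta+s>0$. Since $\ell=\tau(1-\zeta)(1+s)$, they determine $f''$, and $\zeta$ is a local coordinate at $\ell=0$.

Let $\delta=(y-x)^2$, and let a dot denote $d/d\zeta$. Differentiation gives
\[
\frac{\dot x}x+\frac{\dot y}y=-\frac2{\zeta+s},\qquad \dot s=-\frac{s+\delta/\zeta}{\zeta+s},\qquad\dot\delta=-\frac{2\delta}\zeta,
\]
and therefore
\[
\frac d{d\zeta}\ln\frac{xy}{1+s}=\frac{\delta/\zeta-2-s}{(\zeta+s)(1+s)} .
\]
Since $f'''(0)=0$, we have $\delta=2+s$ at $\zeta=1$. There the derivative of the numerator is $-3\delta+2=-4-3s$, which is nonzero because $s>-1$. Thus $f''''(0)\ne0$, the final contradiction.\hfill$\blacksquare$

\end{document}
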